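# The Critical Bandwidth of Randomized Neural Networks on Nonconvex and Positively Curved Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized neural network (RaNN) solves a surface partial differential equation in the span of $M$ random features $\tanh(w\cdot(x-B))$. Here $w$ is uniform in $[-r,r]^3$, and $B$ is uniform in a box whose interior contains the surface. We determine how fast the bandwidth $r=M^\beta$ may grow. The model problem is the Laplace–Beltrami equation on a smooth, closed, connected surface, and convergence refers to the $H^2$ error of the minimizer of the $L^2$ residual. On every nonconvex surface, the method converges for $0<\beta<1/2$ and fails for $\beta>1/2$. On every surface of positive Gauss curvature, it converges for $0<\beta<1$ and fails for $\beta>1$. If the output weights are bounded by a sufficiently large power of $M$, the critical exponent is $1/2$ on every such surface, and the Sobolev rates approach the optimal ones as $\beta\uparrow1/2$. Failure is a property of the trial space, so no training procedure can repair it. The critical values themselves are not decided.

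## 1 Introduction

Equations on curved surfaces are commonly discretized by surface finite elements [8], embedding methods [9] or kernel methods [10]. Each has a length scale whose effect on the error is understood.

Sun and Wang [1] proposed a mesh-free alternative. They restrict a single network with frozen random hidden parameters from $\mathbb R^3$ to the surface, and find its output weights by linear least squares. This ambient ansatz underlies their most accurate computations and their treatment of level sets, point clouds and moving surfaces. Its length scale is set by the bandwidth $r$. They leave the principled choice of $r$ and the control of conditioning for future work. In practice the bandwidth is tuned numerically [11, 12].

Existing analyses give sufficient conditions for convergence. For ambient networks, Sun and Wang [2] bound the squared approximation error by $C(r^{-2}+I_r/M)$, where the representation constant $I_r$ is controlled by assumption. Guo, Huang and Xie [3] treat ambient ReLU$^k$ features and obtain, for $H^s$ solutions on surfaces, the $H^2$ approximation rate $M^{-(s-2)/3}$. Optimal or spectral rates are known for related feature spaces on Euclidean domains [4, 6] and spheres [5]. Needell et al. [7] give guarantees for random networks on manifolds. To our knowledge, none of these works locates the bandwidth at which convergence on a surface is lost.

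In this work we find that threshold and show that it depends on the shape of the surface. Let $r=M^\beta$ with $\beta>0$. For the residual minimizer on a smooth, closed, connected surface, Theorem 4.7 gives the following picture of $H^2$ convergence.

| Output weights | Surface | Converges | Fails |
|---|---|---|---|
| unrestricted | nonconvex | $\beta<1/2$ | $\beta>1/2$ |
| unrestricted | Gauss curvature $K>0$ | $\beta<1$ | $\beta>1$ |
| at most $M^A$, $A$ large | any | $\beta<1/2$ | $\beta>1/2$ |

The difference comes from features whose transition planes miss the surface. On a positively curved surface, exponentially large output weights turn them into bumps of width $r^{-1/2}$. We prove that no combination of features, however large its weights, carries this effect into the region $K<0$.

The convergence proof draws on effective-dimension arguments [13], sample compression [14] and concentration counts in the manner of Landau [15]. The failure proof adapts the conditioning argument for random subdictionaries [16] to clusters of nearly identical features. A counting argument then removes the bound on the output weights.

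Section 2 fixes the setting. Section 3 treats polynomially bounded output weights, and Section 4 treats unrestricted ones. Section 5 lists the remaining questions.

## 2 Randomized Neural Networks

Let $\Gamma\subset\mathbb R^3$ be a closed, connected, embedded $C^\infty$ surface in the interior of a box $\widetilde D$. Put $2a_0=\operatorname{dist}(\Gamma,\partial\widetilde D)$ and $r=M^\beta$, with $\beta>0$. Following [1], draw $w_j\sim U([-r,r]^3)$ and $B_j\sim U(\widetilde D)$ independently, and set
$$\varphi_j(x)=w_j\cdot(x-B_j)=w_j\cdot x+b_j,\qquad \psi_j=\tanh\varphi_j .$$
We call $\{\varphi_j=0\}$ the plane of the feature. Given $w$, the density of $b$ is proportional to $|w|^{-1}$ times the area of a section of $\widetilde D$. Hence the law $\mu$ of $\theta=(w,b)$ satisfies
$$\frac{d\mu}{d\theta}\le\frac{C}{r^3|w|},\qquad \frac{d\mu}{d\theta}\ge \frac c{r^{4}}\ \text{ if } \tfrac r2\le|w|\le r\text{ and the plane passes within $a_0$ of }\Gamma. \tag{2.1}$$

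**Trial function classes.** Let $V_M$ consist of the functions $c_0+\sum_{j=1}^M c_j\psi_j$ on $\Gamma$. Let $V_M^A$ be the subset with $|c_j|\le M^A$ for $j\ge1$. For mean-zero $f\in L^2(\Gamma)$, let $u$ be the mean-zero solution of $-\Delta_\Gamma u=f$. The RaNN solution $u_M$ is the mean-zero minimizer of $\|\Delta_\Gamma v+f\|_{L^2(\Gamma)}$ over $V_M$, and $u_M^A$ is the minimizer over $V_M^A$. Both are quasi-best approximations in $H^2$, because
$$\|v\|_{H^2(\Gamma)}\le C\|\Delta_\Gamma v\|_{L^2(\Gamma)}\quad\text{for mean-zero }v. \tag{2.2}$$

**Conventions.** The width $M$ is large, and constants do not depend on it. "With high probability" (w.h.p.) means with probability tending to one. A quantity is *negligible*, written $O(M^{-\infty})$, if it is $O(M^{-q})$ for every $q$. For smooth functions this includes each fixed derivative. Exponents in bounds of the form $M^C$ do not depend on the order of differentiation. We write $\Gamma(x,t)=\{x'\in\Gamma:|x'-x|\le t\}$.

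**Standard tools.** We use four published results.

- **(T1)** Let $Z_i$ be at most $M$ independent random vectors in a Hilbert space, with $|Z_i|\le t$ and $\|\sum\mathbb E\, Z_i\otimes Z_i\|\le t^2$. Then $\|\sum Z_i\otimes Z_i\|\le t^2\log^2M$, except with negligible probability. This follows from [17, Thm. 7.2.1] by finite-rank approximation.
- **(T2)** If $|g^{(\nu)}|\ge\gamma$ on an interval, then $|\{|g|\le\tau\}|\le C_\nu(\tau/\gamma)^{1/\nu}$ there [19]. The maximum of a polynomial of degree $\nu$ on a convex body is at most $(C/\eta)^\nu$ times its maximum on any subset of relative measure $\eta$ (Remez's inequality [20]).
- **(T3)** A family of $M$ polynomials of degree at most $n$ on $\mathbb R^4$ has at most $C(Mn)^4$ sign patterns [21].
- **(T4)** Let a subset of the unit cube have sufficiently small fill distance $t$. Then any value of a $C^q$ function $g$ is a combination of its values on that subset, with error at most $C_qt^q\|g\|_{C^q}$. The coefficients are independent of $g$ and have $\ell^1$ norm at most $2$ [22, Thm. 3.14].

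We also need a known form of propagation of smallness; compare [18].

**Lemma 2.1 (Propagation of smallness).** Let $O\subset\mathbb C^p$ be open and connected, and let $S\subset O$ be compact. Let $G$ be holomorphic on $O$ with values in a Hilbert space and $\|G\|\le1$. If $E\subset S\cap\mathbb R^p$ has measure $\eta>0$, then
$$\sup_S\|G\|\le C\big(\sup_E\|G\|\big)^{c/\log(2+1/\eta)},$$
with constants depending only on $O$ and $S$.

**Proof.** It suffices to treat scalar $G$. Cover $S\cap\mathbb R^p$ by finitely many real balls whose twentyfold complex enlargements lie in $O$. One of them meets $E$ in measure at least $c\eta$. By polar coordinates, each of its points lies on a chord that meets $E$ in length at least $c\eta$. Choose $k$ nodes in that intersection with $|t_i-t_j|\ge c\eta|i-j|/k$. Lagrange interpolation gives $|G|\le(C/\eta)^k\sup_E|G|+C2^{-k}$ on the ball. Optimize $k$, and pass to $S$ by the two-constants theorem. ∎

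## 3 Theoretical analysis for polynomially bounded output weights

### 3.1 Subcritical bandwidth

Let $0<\beta<1/2$. Fix a positive power $h$ of $M$ with $h^4\le r$ and $h^9\le M/r^2$. For $\lambda\in X:=H^2(\Gamma)^*$, put
$$G_\lambda(\theta)=\langle\lambda,\tanh(w\cdot x+b)\rangle,\qquad \hat\lambda(\xi)=\langle\lambda,e^{-i\xi\cdot x}\rangle .$$
The function $G_\lambda$ is holomorphic and bounded by $M^C\|\lambda\|$ on a complex neighborhood of $\operatorname{supp}\mu$ of fixed width.

**Lemma 3.1 (Sampling).** Let $\pi$ map the parameters measurably into a space of dimension at most $k<M'$. Draw $M'$ parameters $\theta_j$. Let $E$ be the set of $\theta$ for which $\pi(\theta)$ is not of the form $\sum c_j\pi(\theta_j)$ with $|c_j|\le1$. Then
$$\mathbb P(\mu(E)>\eta)\le(M'+1)^k(1-\eta)^{M'-k}.$$

**Proof.** Among the sampled vectors, choose a basis of their span with maximal volume. By Cramer's rule, every sampled vector has coefficients at most one in this basis. For a fixed choice of at most $k$ indices, suppose the corresponding parallelepiped misses measure more than $\eta$. The other samples then all fall in it with probability at most $(1-\eta)^{M'-k}$. Sum over the choices. ∎

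**Lemma 3.2 (Exceptional parameters cost few dimensions).** For each $a\ge1$ there is $a'$ with the following property. Let $N\ge\|\cdot\|$ be an equivalent Hilbert norm on $X$. Suppose that $|G_\lambda|\le M^{-a'}N(\lambda)$ on $\operatorname{supp}\mu\setminus E$ for all $\lambda$. Then, on a closed subspace of codimension at most $h^7r^2\mu(E)$,
$$|\hat\lambda(\xi)|\le M^{-a}N(\lambda)\qquad\text{for }|\xi|\le ar\log M. \tag{3.1}$$

**Proof.** Call a quantity *small* if it is $O(M^{-a''})N(\lambda)$, where $a''\to\infty$ as $a'\to\infty$. Use the boundedly many scales $n_1=h^4$ and $n_{i+1}=\min(hn_i,ar\log M)$. At scale $n=n_i$ with $i>1$, we work on a subspace where $\hat\lambda$ is already small for $|\xi|\le n/h$.

Take an even Schwartz function $\phi$ such that $\hat\phi$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Define $g$ by $\hat g=\hat\lambda\,\hat\phi(|\xi|/n)$. Its integral over the plane $P=\{\omega\cdot x=t\}$ is
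$$F(\omega,t)=\langle\lambda,n\phi(n(\omega\cdot x-t))\rangle .$$
The Fourier slice theorem and band limitation give
$$\|g\|_{L^2(P)}\le Cn^{1/2}\|g\|_{L^2(\mathbb R^3)}\le Cn^{3/2}\|F\|_{L^2(S^2\times\mathbb R)}. \tag{3.2}$$
At points or planes farther than $h/n$ from $\Gamma$, the functions $g$ and $F$ are negligible and decay rapidly.

**Step 1: $F$ is concentrated on a small set.** Consider the parameters with $0.6r\le|w|\le0.9r$ whose planes pass within $a_0/2$ of $\Gamma$. Call one *bad* if $E$ fills more than half of the unit ball around it. At the others, $G_\lambda$ is small by Lemma 2.1.

By (2.1), a $2$-separated set of bad parameters has at most $Cr^4\mu(E)$ elements. So for some $\varkappa\in[0.6r,0.9r]$, the pairs $(\omega,t)$ for which $\varkappa(\omega,-t)$ is bad are covered by $Cr^3\mu(E)$ balls of radius $C/r$. Enlarge these balls by $h/n$ in the variable $t$. Their union $E_n$ satisfies $|E_n|\le Chr\mu(E)/n$.

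Integrating $n\phi(nz)\,\varkappa\coth(\varkappa(z-\sigma))$ around the strip $|\operatorname{Im}z|\le\pi/(2\varkappa)$ yields
$$n\phi(n\sigma)=\int k(t')\tanh(\varkappa(\sigma-t'))\,dt',\qquad |k(t')|\le C_qM^{Ca}(1+n|t'|)^{-q}.$$
The part $|t'|>h/n$ is negligible. Hence $\|F\|_{L^2(E_n^c)}$ is small.

**Step 2: a pointwise bound.** We claim that
$$|F(\omega,t)|\le Ch^{5/2}n\|F\|_{L^2}+\text{small}. \tag{3.3}$$
For $n=n_1$ this follows from (3.2). For the other scales, let $\omega_T(x)$ be the tangential part of $\omega$ at the point of $\Gamma$ nearest to $x$. Choose cutoffs $\chi_1,\chi_2$ in a tubular neighborhood, with sum one near $\Gamma$ and $q$-th derivatives $O(h^{2q})$. Arrange that $|\omega_T|\ge h^{-2}$ on $\operatorname{supp}\chi_1$ and $|\omega_T|\le2h^{-2}$ on $\operatorname{supp}\chi_2$.

Cover the $h/n$-neighborhood of $\Gamma$ by $Ch^4$ balls of radius $ch^{-2}$. In each ball that meets $\operatorname{supp}\chi_1$, the signed distance to $\Gamma$ has derivative at least $ch^{-2}$ in a fixed direction of $P$. So the part of $P\cap\operatorname{supp}\chi_1$ in that neighborhood has area at most $Ch^5/n$. By (3.2), $\int_P\chi_1g$ obeys (3.3).

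Next, $\int_P\chi_2g=\langle\lambda,T\rangle$, where $T$ is the convolution of $\chi_2\delta_P$ with the kernel defining $g$. Write $T=\Theta(x^\perp,n(\omega\cdot x-t))$, where $x^\perp$ is the component orthogonal to $\omega$. Then $|\partial_1^{q}\partial_2^{q'}\Theta|\le C_{q,q'}nh^{2q}$. On $\Gamma$, the function $T$ is negligible unless $|\omega_T|\le3h^{-2}$. Since $n\ge h^4$, its $q$-th derivatives along $\Gamma$ are $O(n(n/h^2)^q)$.

Thus $T|_\Gamma$ has a compactly supported extension whose Fourier transform is negligible beyond $|\xi|=n/h$. It follows that $\langle\lambda,T\rangle$ is small, which proves (3.3).

**Step 3: count singular values.** Let $\tau N(\lambda)$ bound the small terms in Steps 1 and 2. Consider the left singular functions of the compact operator $\lambda\mapsto F$ with singular values above $2\tau$. By (3.3), applied on their span, the sum of their squares is at most $Ch^5n^2$ pointwise. Each has at least $3/4$ of its mass on $E_n$. So their number is at most $Ch^6rn\mu(E)$.

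Remove the corresponding directions. Then $\|F\|$ is small. Since $|\nabla\hat\lambda|\le M^C\|\lambda\|$, the function $\hat\lambda$ is small on $|\xi|\le n$. Summing the codimensions completes the proof. ∎

**Theorem 3.3 (Subcritical approximation).** Let $0<\beta<1/2$ and $s\ge2$. There are $A$ and $C$ such that, w.h.p., every $u$ with $\|u\|_{H^s(\Gamma)}\le1$ satisfies
$$\inf_{v\in V_M^A}\|u-v\|_{H^2(\Gamma)}\le CM^{-\beta(s-2)}.$$

**Proof.** Split the sample into a fixed number $I$ of nearly equal batches, where $h^I>M$. Set
$$N_i(\lambda)^2=\|\lambda\|^2+M^{2A}\sum_{j\text{ in the first $i$ batches}}G_\lambda(\theta_j)^2 .$$
We show that (3.1) holds for $N_i$, with an exponent $\alpha_i$, on a subspace $Y_i$ of codimension at most $k_i=h^{7-i}r^2$. For $i=0$, use Lemma 3.2 with $E=\operatorname{supp}\mu$.

Suppose the claim holds for $i$ and $k_i\ge1$. The identity
$$\tanh\sigma=\int_0^\infty\frac{\sin t\sigma}{\sinh(\pi t/2)}\,dt$$
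gives $|G_\lambda|\le M^{C-\alpha_i/2}N_i(\lambda)$ on $\operatorname{supp}\mu$ for $\lambda\in Y_i$. Near $t=0$ one uses $\|\sin t\varphi\|_{H^2}\le M^Ct$.

Let $\pi(\theta)$ be the restriction of $\lambda\mapsto G_\lambda(\theta)$ to the $N_i$-orthogonal complement of $Y_i$. Apply Lemma 3.1 to the next batch, with $\eta=hk_i/M$. If $A\ge\alpha_i$, then w.h.p.
$$|G_\lambda|\le M^{C-\alpha_i/2}N_{i+1}(\lambda)\quad\text{for all }\lambda\in X$$
outside a set of $\mu$-measure at most $\eta$. Lemma 3.2 now gives $Y_{i+1}$, because $h^7r^2\eta\le k_i/h$.

Choose the exponents $\alpha_i$ backwards, and then choose $A$. Once $k_i<1$, estimate (3.1) holds on all of $X$ for $N_I$, with any prescribed $a$.

Extend $u$ to $U\in H^{s+1/2}(\mathbb R^3)$, and let $U_r$ be its Fourier truncation to $|\xi|\le r$. The trace theorem gives $\|u-U_r\|_{H^2(\Gamma)}\le Cr^{2-s}$. Since $\|\hat U_r\|_{L^1}\le C$, we also have $|\langle\lambda,U_r\rangle|\le CM^{-a}N_I(\lambda)$. By Hahn–Banach, $U_r=e+\sum c_j\psi_j$ on $\Gamma$, with $\|e\|_{H^2}\le CM^{-a}$ and $|c|\le CM^{A-a}$. Take $a\ge s$. ∎

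By Weyl's law, no space of dimension $M+1$ has a better worst-case rate than $M^{-(s-2)/2}$. Theorem 3.3 approaches this rate as $\beta\uparrow1/2$.

### 3.2 Supercritical bandwidth

Let $\beta>1/2$. We first isolate the probabilistic step.

**Lemma 3.4 (Interactions between unrelated features).** Let $X(\theta)$ and $Y(\theta)$ be vectors of norm at most one in a Hilbert space. Let $\sim$ be a symmetric relation on parameters, and let $0<\gamma\le1$. Assume:

1. $M\,\mathbb E|\langle g,X\rangle|^2\le\gamma^2\|g\|^2$ for all $g$, and likewise for $Y$;
2. $|\langle X(\theta),Y(\theta')\rangle|\le\gamma$ unless $\theta\sim\theta'$;
3. $M\mu\{\theta:\theta\sim\theta'\}\le\gamma^2$ for all $\theta'$.

Put $\mathsf B_{ij}=\langle X(\theta_i),Y(\theta_j)\rangle$ if $i\ne j$ and $\theta_i\not\sim\theta_j$, and $\mathsf B_{ij}=0$ otherwise. Fix $m$. Outside an event of negligible probability, $\|\mathsf B\|\le C\gamma\log^3M$ whenever every parameter is related to at most $m$ samples.

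**Proof.** By (T1), we may assume that $\|\sum z_jY(\theta_j)\|\le|z|\log M$ for all $z$. We may also assume that each row of $\mathsf B$ has norm at most $\gamma\log M$.

Take disjoint index sets $I,I'$ and condition on the samples in $I'$. The rows of the block $I\times I'$ are independent. For a unit vector $z$, write the sum over unrelated indices as the full sum minus the sum over related indices. This gives
$$M\,\mathbb E\Big|\sum_{j\in I'}\mathsf B_{ij}z_j\Big|^2\le2\gamma^2\log^2M+2m\gamma^2 .$$
Applying (T1) to the rows truncated at norm $\gamma\log M$ bounds the block by $C\gamma\log^2M$. Dyadic bisection of the indices writes $\mathsf B$ as a sum of $O(\log M)$ direct sums of such blocks. ∎

**Auxiliary scales.** Put
$$\kappa=M/r^2,\qquad \varepsilon=\min(2\beta-1,1)/100,\qquad \Omega=M^\varepsilon,$$
so that $\kappa\le\Omega^{-100}$. Fix integers $q_0$ and $m$ with $\Omega^{q_0/2}\ge r$ and $M\Omega^{-90m}\le r^{-3}$, and put $J=21q_0+3$. From now on, $h$ is a positive power of $M$ so small that the numbers $\Lambda_n=h^{4J^n}$ satisfy $\Lambda_m^{100}\le\Omega$.

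**Windows.** Work in finitely many charts $x=(y,g(y))$, after rotations. Choose $C_0$ such that $|\nabla_y\varphi|\le C_0|w|/2$ in these charts. A *window* is a disc $Q$ with center $y_0$ and radius $\ell$, together with numbers $r_*\le r$ and $\rho\le C_0r_*$ such that
$$\ell=\frac{\rho}{r_*\Omega},\qquad R:=\rho\ell\ge\Omega .$$
In the variable $z=(y-y_0)/\ell$, the phase becomes
$$\varphi=p+\zeta\cdot z+w_3g_\ell(z),\qquad g_\ell(z)=g(y_0+\ell z)-g(y_0)-\ell\nabla g(y_0)\cdot z .$$
For $|w|\le2r_*$ and $|z|\le10$, the $q$-th derivatives of $w_3g_\ell$ are $O(R\,\Omega^{-\max(1,q-1)})$. Since $M/(r^3\ell^2)\le\kappa\Omega/R$, (2.1) gives
$$M\,d\mu\le C\,\frac{\kappa\Omega}{R}\,\frac{d\zeta\,dp\,dw_3}{|\zeta|/\ell+|w_3|}. \tag{3.4}$$
A feature is *active* if $|w|\le2r_*$, $R/h^3\le|\zeta|\le R$ and $|p|\le5|\zeta|$.

**Extended networks and filters.** For later use, we allow networks $v=c_0+\sum v_j$ in which $v_j$ is a combination of three functions $\tanh(\varphi_j+t)$ with $|t|\le1$. Such a network is *$A$-bounded* if these coefficients are at most $M^A$.

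Let $\chi$ be a smooth cutoff supported in $|z|\le2$ and equal to one on $|z|\le1$. Put $F_j=\chi\nabla_zv_j$. Let $\Pi_\nu F=F-k_\nu*F$, where $\hat k_\nu=\hat k(\cdot/\nu)$ and $\hat k\in C_c^\infty$ equals one near zero.

**Lemma 3.5 (Almost orthogonality of clusters).** Fix a window. Outside an event of probability $O(r^{-3})$, the active features split into clusters $\mathcal C$ of at most $m$ members with the following property.

For an $A$-bounded network, let $U_{\mathcal C}$ be a sum of some of the $F_j$ with $j\in\mathcal C$, or the image of such a sum under $\Pi_\nu$ with $R/h^2\le\nu\le R$. Then
$$\Big|\,\Big\|\sum_{\mathcal C}\nabla U_{\mathcal C}\Big\|_{L^2}^2-\sum_{\mathcal C}\|\nabla U_{\mathcal C}\|_{L^2}^2\Big|\le\frac12\sum_{\mathcal C}\|\nabla U_{\mathcal C}\|_{L^2}^2+O(M^{-\infty}).$$
The event and the clusters do not depend on $A$ or on the network.

**Proof. Step 1: a distance between features.** For an active $\theta$, put $\bar\varphi=\varphi/|\zeta|$. Its zero set $Z_\theta$ in $|z|\le10$ is an almost straight chord that meets the boundary circle transversally. In this disc, $|\bar\varphi|\asymp\operatorname{dist}(\cdot,Z_\theta)$. Let $D(\theta,\theta')$ be $R$ times the Hausdorff distance between two chords. As both cross the disc,
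$$D(\theta,\theta')\asymp R\max_{Z_\theta}|\bar\varphi'| .$$

Parametrize $Z_\theta$ by $\sigma=z_1$ if $|\zeta_2|\ge|\zeta_1|$, and by $\sigma=z_2$ otherwise. The $q$-th derivatives of $\bar\varphi$ are $O(\Omega^{(1-q)/2})$ for $q\ge1$. Bounds of this form are preserved by the implicit function theorem and by composition. Since $R\le r$,
$$\text{all $\sigma$-derivatives of }R\bar\varphi'|_{Z_\theta}\text{ of order above $q_0$ are }O(1). \tag{3.5}$$

**Step 2: clustering.** An active feature within distance $2\Omega$ of a given chord has $|\varphi|\le C\Omega$ at two fixed points at unit distance from each other. This confines $(\zeta,p)$ to a set of volume $C\Omega^2R$. By (3.4), the expected number of such features is at most $\Omega^{-90}$. So, with probability at least $1-r^{-3}$, every $D$-ball of radius $\Omega$ contains at most $m$ active samples.

Start with singletons of level $0$, each its own representative. Whenever two clusters of levels $n\ge n'$ have representatives within $\Lambda_{n+1}/2$, merge them, keep the first representative, and assign level $n+1$.

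A cluster of level $n$ has at least $n+1$ members, all within $\Lambda_n$ of its representative. Thus levels stay below $m$ and sizes are at most $m$. At the end, representatives of distinct clusters of levels $n\ge n'$ are more than $\Lambda_{n+1}/2$ apart.

**Step 3: expansion of a cluster.** Let $\theta$ represent a cluster of level $n$, and put $\Lambda=\Lambda_n$. Use the coordinates $\sigma$ and $t=\varphi/\Lambda^2$. A member's function $F_j$ is negligible where $|\varphi_j|>h$, and $k_\nu$ is negligible beyond distance $\Lambda/R$. Hence $U_{\mathcal C}$ is negligible outside $|z|\le3$ and beyond distance $C\Lambda/R$ from $Z_\theta$.

By (3.5) and interpolation, all derivatives of $\varphi_j$ along $Z_\theta$ are $O(\Lambda)$. Every derivative of $z(\sigma,t)$ that involves $t$ is $O(\Lambda^3/R)$. So all $(\sigma,t)$-derivatives of $\varphi_j$ are $O(\Lambda^3)$ for $|t|\le\pi$. The same holds for translates of $\varphi_j$ by at most $\Lambda/R$. The $q$-th derivatives of $U_{\mathcal C}$ are therefore $O(M^{A+C}\Lambda^{3q})$.

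A Fourier series in $(\sigma,t)$ now gives
$$U_{\mathcal C}=\sum_{k\in\mathbb Z^2,\ |k|\le\Lambda^4}\alpha_{\mathcal C,k}\,a_{\theta,k}+O(M^{-\infty}),\qquad a_{\theta,k}=R^{-1/2}\tilde\chi(z)e^{ik_1\sigma/2}\,\eta(t)e^{ik_2t}.$$
Here $\tilde\chi$ and $\eta$ are fixed cutoffs. They equal one on $|z|\le3$ and $|t|\le1$, and are supported in $|z|\le4$ and $|t|\le2$. Parseval's identity and the Poincaré inequality across the strip give
$$|\alpha_{\mathcal C}|\le CR\Lambda^{-1}\|U_{\mathcal C}\|+O(M^{-\infty})\le C\|\nabla U_{\mathcal C}\|+O(M^{-\infty}). \tag{3.6}$$

**Step 4: estimates for the atoms.** We have $|\nabla a_{\theta,k}|\le C\Lambda^4R^{1/2}$, with support within $\Lambda^3/R$ of $Z_\theta$. Hence $\|\nabla a_{\theta,k}\|\le\Lambda^6$.

Let $a'$ be an atom of level $n'\le n$ at $\theta'$, with $D(\theta,\theta')>\Lambda^J/2$. By (3.5), $R\bar\varphi'|_{Z_\theta}$ is within $O(1)$ of a polynomial of degree $q_0$. By Remez's inequality, it is $O(\Lambda^3)$ only on a set of length $C\Lambda^{(3-J)/q_0}=C\Lambda^{-21}$. Thus
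$$|\langle\nabla a_{\theta,k},\nabla a'\rangle|\le C\Lambda^{-10}. \tag{3.7}$$

Set the atoms of inactive parameters to zero. We claim that, for every vector field $\mathsf f\in L^2$,
$$M\,\mathbb E|\langle \mathsf f,\nabla a_{\theta,k}\rangle|^2\le C\kappa\Omega\Lambda^{10}\log M\,\|\mathsf f\|^2 . \tag{3.8}$$
Write $\eta(t)e^{ik_2t}=e(\varphi)$, so that $\|e\|_{L^2(\mathbb R)}^2\le C\Lambda^2$. Fix $w_3$ and the choice of $\sigma$. Plancherel's theorem in $p$ and then in $\zeta$ gives, for scalar $\mathsf f_1$,
$$\iint\Big|\int \mathsf f_1(z)\,e'(p+\zeta\cdot z+w_3g_\ell(z))\,dz\Big|^2dp\,d\zeta=(2\pi)^2\|e\|^2\|\mathsf f_1\|^2 .$$
Together with $|\zeta|+|w_3\nabla g_\ell|\le CR$ and (3.4), this handles the term where the gradient falls on $e$. For the other term, use Cauchy–Schwarz in $z$ and integrate over $p$ and $|\zeta|\le R$. This proves (3.8).

**Step 5: conclusion.** For each pair of levels $n\ge n'$ and each pair $k,k'$, apply Lemma 3.4 to the gradients of the atoms divided by $\Lambda^6$. Take $\gamma=\Lambda^{-21}$, and relate two active parameters when $D\le\Lambda_{n+1}/2$. The hypotheses follow from (3.7), (3.8) and Step 2.

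After summation over $k$ and $k'$, the cross terms are at most
$$C\Lambda^{8+12-21}\log^3M\sum_{\mathcal C}|\alpha_{\mathcal C}|^2 .$$
The prefactor tends to zero, and (3.6) finishes the proof. ∎

**Lemma 3.6 (Removal of the finest scale).** On the event of Lemma 3.5, let $v$ be an $A$-bounded network all of whose terms have $|w|\le2r_*$ and $|\zeta|\le R$. Then $v$ splits into subnetworks $v'+v''$, where all terms of $v''$ have $|\zeta|<R/h$, and
$$\|\nabla_y^2v'\|_{L^2(Q)}+\ell^{-1}\|\nabla_yv'\|_{L^2(Q)}\le C\|\nabla_y^2v\|_{L^2(2Q)}+O(M^{-\infty}). \tag{3.9}$$
Moreover, each active $j$ with $|\zeta_j|\ge R/h$ belongs to a set of at most $m$ indices whose subnetwork also obeys (3.9).

**Proof.** Divide $[R/h^2,R/h)$ into $m+1$ intervals of equal logarithmic length, and let $\nu$ be one of their geometric midpoints.

The filter $\Pi_\nu$ makes $\chi$ negligible, as well as every $F_j$ with $|\zeta_j|<R/h^3$. The remaining inactive $F_j$ are already negligible, since $|\varphi_j|\ge R/h^3$ on $2Q$. Subtract the mean of $\nabla_z v$, and apply Lemma 3.5 and the Poincaré inequality. We obtain
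$$\sum_{\mathcal C}\|\nabla\Pi_\nu F_{\mathcal C}\|^2\le C\|\nabla_z^2v\|_{L^2(|z|\le2)}^2+O(M^{-\infty}),\qquad F_{\mathcal C}=\sum_{j\in\mathcal C}F_j .$$

For each cluster, one of the intervals contains no member's $|\zeta_j|$. Take its midpoint $\nu$, and let $\mathcal C^+$ consist of the members with $|\zeta_j|>\nu$. The other members are made negligible by $\Pi_\nu$.

The function $\nabla F_{\mathcal C^+}$ is negligible outside $m$ almost straight strips of width $C\nu^{-1}h^{-1/(4m+4)}$. By Schur's test, convolution with $k_\nu$ has norm $o(1)$ on functions supported there. Hence $\|\nabla F_{\mathcal C^+}\|\le2\|\nabla\Pi_\nu F_{\mathcal C}\|+O(M^{-\infty})$.

Summing over the $m+1$ filters bounds $\sum\|\nabla F_{\mathcal C^+}\|^2$. Lemma 3.5 then bounds $\|\nabla\sum F_{\mathcal C^+}\|^2$. These functions have compact support, so the Poincaré inequality bounds their $L^2$ norms too.

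Let $v'$ consist of all sets $\mathcal C^+$ and the inactive terms with $|\zeta_j|\ge R/h^3$. Rescaling gives (3.9). ∎

**Theorem 3.7 (Collapse with bounded output weights).** Let $\beta>1/2$ and fix $A$. Let $W\subset W'\subset\Gamma$, with $W$ compact and $W'$ open. Then, w.h.p., every $v\in V_M^A$ satisfies
$$\|\nabla_\Gamma v\|_{L^2(W)}\le CM^{-\varepsilon}\|\nabla_\Gamma v\|_{H^1(W')}+O(M^{-\infty}).$$

**Proof.** Take $r_*=r$, $\rho_0=C_0r$ and $\rho_{i+1}=2\rho_i/h$. Stop at the first generation with $R<\Omega h^2$. This takes boundedly many steps, and still $R\ge\Omega$.

Cover $W$ by the concentric half-size discs $\frac12Q$ of windows of generation $0$. Cover each $\frac12Q$ in the same way by windows $Q'$ of the next generation, with $2Q'\subset Q$. Keep the overlaps bounded. There are $O(r^2)$ windows, so w.h.p. Lemma 3.6 holds in all of them.

The gradient $\nabla_y\varphi$ varies by $O(\rho_i/\Omega)$ in a window of generation $i$. Hence the remainder $v''$ satisfies the hypothesis of Lemma 3.6 in the next generation.

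Call a window of the last generation *bad* if some sample has $|\zeta|\le R$ and $|p|\le10R$. In the other windows, the last remainder has negligible gradient. Let $\mathcal B$ be the union of the bad windows. Summing the squares of (3.9), with $\ell\le C/\Omega$, gives
$$\|\nabla_\Gamma v\|_{L^2(W\setminus\mathcal B)}\le C\Omega^{-1}\|\nabla_\Gamma v\|_{H^1(W')}+O(M^{-\infty}).$$

By (3.4), a window is bad with probability at most $C\kappa\Omega R^2\log M\le\Omega^{-90}$. Thus $|\mathcal B|\le\Omega^{-4}$ w.h.p. On $W\cap\mathcal B$, use Hölder's inequality and the embedding $H^1\subset L^4$. ∎

## 4 Theoretical analysis for unrestricted output weights

### 4.1 An a priori bound

Let $\beta>1/2$. With high probability,
$$\min_j|w_j|\ge rM^{-1/3}/\Omega\ge\Omega^{10}, \tag{4.1}$$
and we work on this event.

**Lemma 4.1 (Distance from a fixed subspace).** Fix $x\in\Gamma$ and give $\Gamma(x,1/r)$ its normalized area measure. Let $Z\subset L^2(\Gamma(x,1/r))$ be a subspace of dimension at most $k\le M$ that contains the constants. Then
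$$\operatorname{dist}(\tanh\varphi,Z)\ge\exp\big(-2|\varphi(x)|-\sqrt k\log^4M\big)$$
for all parameters with $|w|\ge1$ outside a set of negligible probability, uniformly in $x$ and $Z$.

**Proof.** Use the parameters $(w,p)$ with $p=\varphi(x)$. Fix a unit cube of parameters, centered at a point with $p=p_0$. By symmetry assume $p_0\ge0$. The function $G=e^{2p_0}P_Z^\perp(\tanh\varphi-1)$ is holomorphic and bounded on a fixed complex neighborhood of the cube. We show that its maximum $S$ on the cube satisfies
$$S\ge\exp(-C\sqrt k\log M). \tag{4.2}$$

Let $\nu=\lceil2\sqrt k\,\rceil$. The function $e^{2p_0}\tanh^{(\nu)}$ is bounded by $(C\nu)^\nu$ near
$$[p_0-C,p_0+C]\cup\big(p_0+2+i[0,\pi]\big).$$
The expansion $\tanh t=1-2e^{-2t}+\cdots$ shows that its first Fourier coefficient on the vertical segment has modulus at least $c$. By Lemma 2.1, its modulus is at least $\nu^{-C\nu}$ on the real interval, outside a set of length $1/4$. By Fubini's theorem, some parameter in the cube satisfies $e^{2p_0}|\tanh^{(\nu)}\varphi|\ge\nu^{-C\nu}$ on three quarters of $\Gamma(x,1/r)$.

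The polynomials of degree at most $\nu$ in the two tangential coordinates at $x$ have dimension above $k$. Choose one, $\mathsf p$, with coefficient $\ell^1$ norm one and $\mathsf p\tanh^{(\nu)}\varphi\perp Z$. By Remez's inequality, $|\mathsf p|\ge(Cr)^{-\nu}$ on half of the ball.

The function $\mathsf p\tanh^{(\nu)}\varphi$ is a combination of $\nu$-th parameter derivatives of $\tanh\varphi$. Lemma 2.1 and Cauchy's estimate therefore give
$$M^{-C\nu}\le e^{2p_0}\|\mathsf p\tanh^{(\nu)}\varphi\|\le(C\nu)^\nu S^c .$$
This proves (4.2).

By Lemma 2.1 again, the inequality $\|G\|\le\exp(-C\sqrt k\log^3M)$ holds only on a set of measure at most $e^{-\log^2M}$. Sum over the $M^C$ cubes and use (2.1). ∎

Call a random index set $T$ *admissible* if $T\setminus\{j\}$ takes at most $M^C$ values when $\theta_j$ varies and the other samples are fixed, for each $j$. A union bound in Lemma 4.1 gives the following. W.h.p., for all $j$, all $x$ in a fixed $1/r$-net of $\Gamma$, and all networks $v$ with indices in $T\cup\{j\}$,
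$$|c_j|e^{-2|\varphi_j(x)|}\le\exp\big(\sqrt{|T|+1}\,\log^4M\big)\,\|v\|_{L^\infty(\Gamma(x,1/r))}. \tag{4.3}$$
The set $T$ may depend on $x$. Phases change by $O(1)$ over distance $1/r$, so bounds for the left side pass from the net to nearby points.

### 4.2 Regions of negative curvature

Put $\delta=\log^{-4}M$. In this subsection, points range over a fixed compact subset of $\{K<0\}$.

**Lemma 4.2 (Planes near a saddle).** For every such point $x$, every unit vector $\omega$ and every $|\tau|\le\delta$, there is $x'\in\Gamma(x,C\sqrt\delta)$ with
$$\omega\cdot(x'-x)=\tau,\qquad |\omega_T(x')|\ge c\sqrt\delta .$$

**Proof.** If $|\omega_T(x)|\ge C_1\sqrt\delta$ with $C_1$ large, move along $\pm\omega_T(x)$. Otherwise the height function $\omega\cdot(x'-x)$ has a nondegenerate saddle within $C\sqrt\delta$ of $x$, with critical value $\tau_0=O(\delta)$. In Morse coordinates it equals $\tau_0+y_1^2-y_2^2$. It takes the value $\tau$ on the circle $|y|=C_2\sqrt\delta$ if $C_2$ is large. ∎

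We introduce auxiliary copies of the features. Put $\vartheta=1/(rM^2)$ and $\psi_j^0=\psi_j$. For $a=1,2$, let $\psi_j^a=\tanh(\varphi_j+t_j^a)$, where the $t_j^a$ are independent and uniform in $[0,\vartheta]$.

**Lemma 4.3 (Local conditioning).** There is $C_*$, independent of $A$, such that the following holds w.h.p. If $v=c_0+\sum c_j^a\psi_j^a$ is $A$-bounded and the plane of $j$ passes within $\delta$ of $x$, then
$$|c_j^a|\le M^{C_*}\|\nabla_\Gamma v\|_{H^1(\Gamma(x,C\sqrt\delta))}+O(M^{-\infty}).$$

**Proof.** Use windows with $r_*=rh^{-i/2}\ge\Omega^{10}/2$ and $\rho=C_0r_*$. They have radius $C_0/\Omega$. Take their centers in a fixed net, so that their half-size discs cover the region considered.

**Step 1: groups of bounded size.** Fix a window $Q$, a set of at most $m$ indices, a member $j$ of it, and $a$. Suppose that $|w_j|\le2r_*$, $|\zeta_j|\ge R/h$, and $|\varphi_j+t_j^a|\le1$ somewhere in $\frac12Q$. Let $Z\subset L^2(Q)$ be spanned by the gradients of the other copies in the group, so that $\dim Z<3m$.

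Fix all variables except the bias $b$ of $\psi_j^a$, and put $G(b)=P_Z^\perp\nabla\psi_j^a$. The phase sweeps through $[-1,1]$ in $Q$, and $\tanh',\dots,\tanh^{(3m)}$ are linearly independent on that interval. So the $3m$ vectors $\partial_b^\nu\nabla\psi_j^a$, $0\le\nu<3m$, have smallest singular value at least $M^{-C}$. Some unit combination of them is orthogonal to $Z$. Hence $\|G^{(\nu)}(b)\|\ge M^{-C}$ for some $\nu<3m$.

The derivatives of $G$ are $O(M^C)$. We can thus cover the relevant biases by $M^C$ intervals, on each of which a scalar component of some $G^{(\nu)}$ is at least $M^{-C}$. By (T2), the set $\{\|G\|\le\tau\}$ has length at most $M^C\tau^{1/(3m)}$.

On (4.1), the joint density of $w_j$ and its three biases is at most $M^C$, on a set of diameter $M^C$. A union bound over groups and windows shows that w.h.p. all these distances are at least $M^{-C}$.

**Step 2: induction on $|w_j|$.** Suppose the lemma holds for features with $|w|>2r_*$, and let $2r_*/\sqrt h<|w_j|\le2r_*$. Lemma 4.2 gives a point $x'$ near $x$ where the plane of $j$ crosses $\Gamma$ at an angle at least $c\sqrt\delta$. Choose a window with $x'\in\frac12Q$. Then $j$ is active and $|\zeta_j|\ge R/h$.

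A feature with $|w|>2r_*$ either passes within $\delta$ of $x'$, and is then controlled by induction, or has negligible gradient on $2Q$. Subtract all these features, at the cost of a factor $M^C$. Lemma 3.6 bounds the gradient of a group of at most $m$ features containing $j$, and Step 1 then bounds $c_j^a$.

There are boundedly many steps. The value of $A$ affects only the negligible terms. ∎

**Theorem 4.4 (Collapse where the curvature is negative).** Let $\beta>1/2$, and let $W\subset\{K<0\}$ be compact. Then, w.h.p.,
$$\|\nabla_\Gamma v\|_{L^2(W)}\le CM^{-\varepsilon}\|\Delta_\Gamma v\|_{L^2(\Gamma)}\qquad\text{for all }v\in V_M .$$

**Proof.** Let $d_j$ be the $H^2(\Gamma)$ distance from $\psi_j$ to the span of the constants and the other features. Then
$$d_j^{-1}=\sup\{|c_j|:v\in V_M,\ \|v\|_{H^2}\le1\}.$$
By (4.3) with all indices and the embedding $H^2\subset L^\infty$, we have $d_j\ge\exp(-M^C)$ w.h.p. Fix $A=C_*+2$ and put
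$$e_j(x)=d_j^{-1}e^{-2|\varphi_j(x)|}.$$
For $\|v\|_{H^2}\le1$, the first two derivatives of the term $c_j\psi_j$ at $x$ are at most $M^Ce_j(x)$.

**Step 1: the nearly dependent features.** Replace $\tanh$ by a polynomial of degree $M^{C'}$ that approximates it in $C^2([-Cr,Cr])$ within $\exp(-M^{C+1})$. The resulting distances $\tilde d_j$ lie in $[d_j/2,2d_j]$. Let $\mathcal F$ be the set of $j$ with $\tilde d_j<M^{-A}$, a condition that we express as an inequality between Gram determinants.

These inequalities are polynomial in each $\theta_i$, so $\mathcal F$ is admissible by (T3). We have $d_j\le2M^{-A}$ on $\mathcal F$, and $d_j\ge M^{-A}/2$ off $\mathcal F$.

We claim that, w.h.p.,
$$\operatorname{dist}_{H^2}(\psi_j^a,V_M)\le3M^{-A}\qquad\text{for }j\in\mathcal F,\ a=1,2. \tag{4.4}$$
As a function of $b_j$, the quantity $d_j^2$ extends holomorphically to a fixed strip, with bound $M^C$. On each unit interval it is therefore within $M^{-2A}$ of a polynomial of degree at most $\log^2M$.

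So some union of $Cr\log^2M$ intervals contains $\{d_j\le2M^{-A}\}$ and is contained in $\{d_j\le3M^{-A}\}$. The probability that some $b_j$ lies within $\vartheta$ of one of its endpoints is $O(Mr\vartheta\log^2M)=o(1)$. This proves (4.4).

**Step 2: nearly dependent features must multiply.** For a compact set $S$, let $\mathcal N(S)$ be the set of features whose planes pass within $\delta$ of $S$. Let $S^+$ be its closed $C\sqrt\delta$-neighborhood in $\Gamma$, with $C$ from Lemma 4.3. Let $\mathcal L$ be an index set such that
$$e_j(x)\text{ is negligible whenever }j\notin\mathcal L\cup\mathcal N(\{x\}), \tag{4.5}$$
for all $x\in S^+$. We claim that
$$2|\mathcal F\cap\mathcal N(S)|\le|\mathcal F\cap\mathcal N(S^+)|+|\mathcal L|. \tag{4.6}$$

For $j\in\mathcal F\cap\mathcal N(S)$ and $a=1,2$, choose $v_j^a\in V_M$ as in (4.4). If (4.6) fails, linear algebra provides a combination $v=\sum\alpha_j^av_j^a$, with $\max|\alpha_j^a|=1$, whose coefficients vanish on $(\mathcal F\cap\mathcal N(S^+))\cup\mathcal L$.

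Since $\|v\|_{H^2}\le M^C$, the coefficients of $v$ outside $\mathcal F$ are at most $M^{A+C}$. By (4.5), its remaining terms from $\mathcal F$ have negligible gradient on $S^+$. Drop these terms from $\sum\alpha_j^a\psi_j^a-v$. What remains is an $(A+C)$-bounded network whose gradient has $H^1(S^+)$ norm at most $CM^{1-A}$.

Lemma 4.3 gives $1\le CM^{C_*+1-A}+O(M^{-\infty})$, a contradiction. This proves (4.6).

Iterate (4.6) $\lceil\log_2M\rceil+1$ times. The set grows by $O(\sqrt\delta\log M)=o(1)$. Hence, if (4.5) holds on a fixed neighborhood of $S$,
$$|\mathcal F\cap\mathcal N(S)|\le|\mathcal L|. \tag{4.7}$$

**Step 3: elimination.** Choose sufficiently many nested compact neighborhoods $W_0\Supset W_1\Supset\cdots\Supset W$ in $\{K<0\}$. Put $k_i=M\Omega^{-i}$. We construct admissible sets $T_i$ such that, w.h.p.,
$$|T_i|\le k_i,\qquad e_j\le2M^A\ \text{ on }W_{2i}\ \text{ for }j\notin T_i .$$
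The set $T_0$ contains all indices.

Suppose that $T_i$ is given and $k_i\ge1$. Let $\|v\|_{H^2}\le1$. On each ball of radius $1/r$ in $W_{2i}$, the subnetwork of $v$ indexed by $T_i$ is within $M^C$ of a constant. By (4.3), $e_j\le\exp(\sqrt{k_i}\log^5M)$ near $W_{2i+1}$ for all $j$.

Suppose the plane of $j$ is farther than $\delta$ from a point $x\in W_{2i+1}$. Lemma 4.2 supplies a nearby point that is closer to the plane by $\delta$. Therefore
$$e_j(x)\le\exp\big(\sqrt{k_i}\log^5M-2\delta|w_j|\big).$$
So (4.5) holds on $W_{2i+1}$ with $\mathcal L_i=\{j:|w_j|\le\Omega\sqrt{k_i}\}$. Moreover,
$$\mathbb E|\mathcal L_i|\le CM\Omega^3k_i^{3/2}r^{-3}\le C\kappa^{3/2}\Omega^3k_i,$$
and hence $|\mathcal L_i|\le k_{i+1}/2$ w.h.p. By (4.7), the admissible set
$$T_{i+1}=\mathcal L_i\cup\big(\mathcal F\cap\mathcal N(W_{2i+2})\big)$$
has the required properties.

After boundedly many steps, $k_i<1$ and $T_i$ is empty. Then $e_j$ is negligible on a neighborhood of $W$ for every $j\in\mathcal F$. There, the gradient of any $v$ with $\|v\|_{H^2}\le1$ agrees, up to a negligible error, with that of a member of $V_M^{A+1}$. Theorem 3.7 gives $\|\nabla_\Gamma v\|_{L^2(W)}\le CM^{-\varepsilon}$. Conclude by homogeneity and (2.2). ∎

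### 4.3 Surfaces of positive curvature

**Theorem 4.5 (Approximation for positive curvature).** Suppose that $K>0$ on $\Gamma$ and $0<\beta<1$. Then, w.h.p., $\operatorname{dist}_{H^2}(u,V_M)=O(M^{-\infty})$ for each $u\in C^\infty(\Gamma)$, with constants depending on $u$.

**Proof.** By Hadamard's theorem, $\Gamma$ is strictly convex and its Gauss map $\mathbf n$ is a diffeomorphism. Put
$$\mathfrak s(w)=\max_{x\in\Gamma} w\cdot x,\qquad E_w(x)=e^{2(w\cdot x-\mathfrak s(w))}.$$

**Step 1: features that miss the surface.** Consider the features with $r/2\le|w|\le r$ and $a_0|w|/2\le-b-\mathfrak s(w)\le a_0|w|$. They satisfy $\varphi\le-a_0r/4$ on $\Gamma$. Since $1+\tanh\varphi=2e^{2\varphi}/(1+e^{2\varphi})$, a multiple of this function differs negligibly from $E_w$. By (2.1), these features occur with density at least $cr^{-3}$ in $w$.

**Step 2: interpolation in $w$.** For $\omega_0=\mathbf n(x_0)$, with orthonormal tangent vectors $\tau_1,\tau_2$, consider the cell
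$$w(z)=\tfrac34r(1+z_3/10)\,\omega_0+\sqrt r\,(z_1\tau_1+z_2\tau_2),\qquad z\in[-1,1]^3 .$$
The sphere $|w|=3r/4$ is covered by $O(r)$ such cells. In each cell, the features of Step 1 have intensity at least $cM^{1-\beta}$ in $z$. So w.h.p. their fill distance is at most $CM^{-(1-\beta)/4}$ in every cell.

We have $\omega_0\cdot(x_0-x)\asymp|x-x_0|^2$ on $\Gamma$. Hence all derivatives of the map $z\mapsto e^{2w(z)\cdot(x-x_0)}\in C^2(\Gamma)$ are $O(r^2)$, and $0\le\mathfrak s(w)-w\cdot x_0\le C$ on the cell. By (T4), $\operatorname{dist}_{H^2}(E_w,V_M)$ is negligible, uniformly for $|w|=3r/4$.

**Step 3: superposition.** The function $\omega\mapsto\omega\cdot x-\mathfrak s(\omega)$ on $S^2$ has a unique, nondegenerate maximum $0$ at $\mathbf n(x)$. For smooth $\alpha$, Laplace's method gives an expansion in $C^\infty(\Gamma)$:
$$r\int_{S^2}\alpha(\omega)E_{3r\omega/4}(x)\,d\omega\sim\sum_{k\ge0}r^{-k}(\mathcal D_k\alpha)(\mathbf n(x)).$$
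The $\mathcal D_k$ are differential operators, and $\mathcal D_0$ is multiplication by a positive smooth function. Solving successively for $\alpha=\sum_{k<q}r^{-k}\alpha_k$ represents $u$ with error $O(r^{-q})$. Step 2 completes the proof. ∎

The exponent $1$ cannot be exceeded on any surface.

**Theorem 4.6 (Collapse on every surface).** If $\beta>1$, then, w.h.p.,
$$\|\nabla_\Gamma v\|_{L^2(\Gamma)}\le CM^{-(\beta-1)/8}\|\Delta_\Gamma v\|_{L^2(\Gamma)}\qquad\text{for all }v\in V_M .$$

**Proof.** Put $m_j=\min_\Gamma|\varphi_j|$ and $T_x(L)=\{j:|\varphi_j(x)|\le m_j+L\}$. Let $j\in T_x(L)$. If its plane meets $\Gamma$, then $|\varphi_j(x)|\le L$. Otherwise $\varphi_j$ has constant sign, and a gradient step along $\Gamma$ shows that $|\nabla_\Gamma\varphi_j(x)|^2\le CrL$. Both events have probability at most $CL/r$. Hence
$$\mathbb E|T_x(L)|\le CML/r. \tag{4.8}$$

Let $\|v\|_{H^2}\le1$. By (4.3), $|c_j|e^{-2m_j}\le e^L$ for all $j$, with $L=M$.

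Suppose this bound holds with $L$ a positive power of $M$. On $\Gamma(x,1/r)$, the terms outside $T_x(L)$ are constant up to negligible errors. By (4.8) and Chernoff's bound, w.h.p. $|T_x(L)|\le L$ at all net points. These sets are admissible. Apply (4.3) at a net point next to a minimum of $|\varphi_j|$. The bound then holds with $L^{2/3}$ in place of $L$.

After boundedly many steps, $L\le M^{(\beta-1)/4}$. The gradient of $v$ is negligible wherever $T_x(L)$ is empty. By (4.8), the rest of $\Gamma$ has area at most $M^{-(\beta-1)/2}$ w.h.p. Conclude by Hölder's inequality, $H^1\subset L^4$ and (2.2). ∎

### 4.4 The convergence threshold

We say that the method *converges* if $u_M\to u$ in $H^2(\Gamma)$ in probability, for every mean-zero $f\in L^2(\Gamma)$.

**The method *fails*** if there are a smooth $f$ and $c>0$ such that, w.h.p., every member of the trial class is at $H^2$ distance at least $c$ from $u$. We use the same terms for $u_M^A$ and $V_M^A$. A surface is nonconvex if it does not bound a convex body.

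**Theorem 4.7 (Critical bandwidth).** In the setting of Section 2:

1. If $\Gamma$ is nonconvex, the method converges for $0<\beta<1/2$ and fails for $\beta>1/2$. The failure occurs for every solution that is not locally constant on $\{K<0\}$.
2. If $K>0$ on $\Gamma$, the method converges for $0<\beta<1$ and fails for $\beta>1$. The failure occurs for every nonconstant solution.
3. On every $\Gamma$, the method with trial class $V_M^A$ converges if $0<\beta<1/2$ and $A\ge A_0(\Gamma,\widetilde D,\beta)$. If $\beta>1/2$, it fails for every $A$ and every nonconstant solution, and $u_M^A\to0$ in $H^1(\Gamma)$ in probability.

**Proof.** Convergence follows from Theorems 3.3 and 4.5, the density of smooth functions, and (2.2). In part 3, increasing $A$ by one absorbs the norm of any fixed smooth function.

By the theorem of Chern and Lashof [23], a closed connected surface in $\mathbb R^3$ with $K\ge0$ bounds a convex body. So $\{K<0\}$ is nonempty in part 1. Choose a compact $W$ in it with $\|\nabla_\Gamma u\|_{L^2(W)}>0$. By Theorem 4.4, w.h.p. every $v\in V_M$ satisfies
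$$\|\nabla_\Gamma u\|_{L^2(W)}\le C\|u-v\|_{H^2}+CM^{-\varepsilon}\|u\|_{H^2}.$$
This proves failure in part 1. For parts 2 and 3, use the same argument with Theorems 4.6 and 3.7 and $W=\Gamma$.

Finally, $\|\Delta_\Gamma u_M^A\|_{L^2}\le2\|f\|_{L^2}$. So Theorem 3.7 gives $u_M^A\to0$ in $H^1$. ∎

**Remark 4.8 (Collocation).** The failure statements hold for every collocation set and every solver, since they concern all members of the trial class. The convergence statements concern the exactly integrated residual. We do not estimate the number of collocation points needed to reproduce them.

## 5 Summary

We determined the critical growth of the bandwidth for $H^2$ convergence of ambient tanh networks on two classes of smooth closed surfaces. The exponent is $1/2$ for nonconvex surfaces and $1$ for surfaces of positive Gauss curvature. The additional range in the second class requires superpolynomial output weights. With polynomially bounded weights, a bandwidth $r=M^\beta$ with $\beta$ slightly below $1/2$ gives nearly optimal Sobolev rates on every such surface. Any exponent above $1/2$ sends the normalized solution to zero in $H^1$.

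Three questions remain open. First, the values $\beta=1/2$ and $\beta=1$ call for an analysis that resolves logarithmic factors. Second, for convex surfaces with points of zero curvature, our results place the unrestricted threshold between $1/2$ and $1$ without identifying it. Third, the obstruction found here concerns second derivatives on static surfaces, so weak formulations and space–time networks on evolving surfaces may have different thresholds.

## References

[1] J. Sun and F. Wang, Randomized neural networks for partial differential equation on static and evolving surfaces, arXiv:2603.01689 (2026).

[2] J. Sun and F. Wang, Quantitative error analysis of randomized neural networks for elliptic surface PDEs, arXiv:2612.08682 (2026).

[3] X. Guo, J. Huang and J. Xie, Error analysis of the neural network basis method for elliptic problems on hypersurfaces, arXiv:2612.33240 (2026).

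[4] Z. Fu and Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797 (2026).

[5] J. Li, T. Mao and J. Xu, Sharp approximation on the sphere by linearized shallow networks with analytic activations, arXiv:2609.26276 (2026).

[6] P. Ming and H. Yu, Spectral convergence of random feature method in multiple dimensions, arXiv:2609.03401 (2026).

[7] D. Needell, A. A. Nelson, R. Saab, P. Salanevich and O. Schavemaker, Random vector functional link networks for function approximation on manifolds, arXiv:2007.15776.

[8] G. Dziuk and C. M. Elliott, Finite element methods for surface PDEs, Acta Numer. 22 (2013).

[9] S. J. Ruuth and B. Merriman, A simple embedding method for solving partial differential equations on surfaces, J. Comput. Phys. 227 (2008).

[10] E. J. Fuselier and G. B. Wright, A high-order kernel method for diffusion and reaction-diffusion equations on surfaces, J. Sci. Comput. 56 (2013).

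[11] S. Dong and J. Yang, On computing the hyperparameter of extreme learning machines, J. Comput. Phys. 463 (2022).

[12] Z. Zhang, F. Bao, L. Ju and G. Zhang, Transferable neural networks for partial differential equations, J. Sci. Comput. 99 (2024).

[13] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (2017).

[14] S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Mach. Learn. 21 (1995).

[15] H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).

[16] J. A. Tropp, On the conditioning of random subdictionaries, Appl. Comput. Harmon. Anal. 25 (2008).

[17] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

[18] A. Brudnyi, Local inequalities for plurisubharmonic functions, Ann. of Math. 149 (1999).

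[19] A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999).

[20] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv. 7 (1973).

[21] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, Mathematika 40 (1993).

[22] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

[23] S.-S. Chern and R. K. Lashof, On the total curvature of immersed manifolds, II, Michigan Math. J. 5 (1958).
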